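\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\wrob}{w^{\textnormal{rob}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Curvature and the Medium Adversary Regime:\\ Double Descent Far Beyond the Interpolation Threshold}
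\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min, Chen and Karbasi proposed that adversarial training has three regimes: more data helps against a weak adversary, produces a double descent against a medium one, and hurts against a strong one. We ask how the medium regime depends on the \emph{shape} of the perturbation set, and show that curvature creates it. We first study Gaussian mixture classification with a linear loss. For the $\ell_\infty$ adversary, the exact minimizer has no double descent in the range where one was reported. For the $\ell_2$ adversary, all three regimes occur in every dimension $d\ge2$, and we determine the whole shape of the learning curve at every radius. We then turn to the 0-1 error of logistic regression, support vector machines and other convex methods. For every norm and almost every class mean, we obtain one formula for the learning curve near the largest tolerable radius. Without a penalty, or with isotropic noise, the clean error peaks at $n\sim H/(2\rho)$ whatever the loss, where $H>0$ is the mean curvature of the whitened perturbation ball and $\rho$ is the margin that the adversary leaves. This is also the sample size at which the classifier becomes more robust than a random guess. In high dimension the clean error reaches the Bayes error, rises by a constant when $n$ is of order $d^2$, and then returns to the Bayes error. No tuning of the ridge penalty removes this peak.
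\end{abstract}

\section{Introduction}

Accurate classifiers can often be fooled by small changes to their inputs \citep{szegedy,goodfellow}. The standard defense is adversarial training, which minimizes the worst loss over a ball around each training point \citep{madry}. It has statistical costs. Robust models may need more data than standard ones \citep{schmidt}, and they may be less accurate on clean inputs even with unlimited data \citep{tsipras}.

Min, Chen and Karbasi \citep{min} asked how the clean loss of a robust model changes with the number $n$ of training points. They organized the answer by the radius $\eps$ of the ball. The most intriguing of their three regimes is the medium one, in which $\eps$ is slightly below the strength of the signal and the loss falls, rises and falls again. Here the adversary is too weak to spoil the classifier in the limit of infinite data, and yet additional data does harm over an arbitrarily long stretch.

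In this paper we ask which perturbation sets have such a regime. The answer rests on a simple mechanism. A linear classifier trained against an adversary equals zero when the empirical class mean lies inside the perturbation ball. Suppose that the true mean lies just outside, at distance $\rho$. If the boundary is curved, sampling noise in the tangential directions pushes the empirical mean away from the ball, and so protects the learner. Measured in standard errors, this protection decays like $1/\sqrt n$, while the true distance grows like $\rho\sqrt n$. Between the two there is a sample size at which the learner is least protected. A flat face gives no such protection, so there is none to lose. We show that this effect governs the actual test error, although the direction of the trained classifier fluctuates at the same order $1/\sqrt n$.

\subsection{Our Contributions}

We first consider the linear loss, isotropic noise and an $\ell_2$ adversary in dimension $d\ge2$. With class means $\pm\mu$, we prove that there is a threshold $\delta_d<1$, depending on $d$ alone, that splits all radii into three regimes (Theorem~\ref{thm:linear}).
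\begin{itemize}
\item In the \textbf{weak adversary regime} $\eps\le\delta_d|\mu|$, the clean loss always decreases.
\item In the \textbf{medium adversary regime} $\delta_d|\mu|<\eps<|\mu|$, it has exactly two turning points. The width of this regime satisfies $1-\delta_d\sim(\log d)/d$.
\item In the \textbf{strong adversary regime} $\eps\ge|\mu|$, it has exactly one turning point, after which it increases forever.
\end{itemize}

We then analyze the 0-1 error of classifiers trained with a convex loss, for which no closed form is available. For an arbitrary norm and covariance we show that, near the critical radius,
\[
\text{clean error}\approx\frac12-A\,\Phi\Big(\rho\sqrt n+\frac{H}{2\sqrt n}\Big),
\]
where $H$ is a mean curvature and $A$ does not depend on the loss (Theorem~\ref{thm:general}). A ridge penalty combined with anisotropic noise adds an explicit correction to $H$. The remainder is small enough to prove a double descent and to locate its peak (Corollary~\ref{cor:peak}). For almost every $\mu$, the curvature is positive for all $\ell_p$ adversaries with $1<p<\infty$, and zero for $\ell_1$ and $\ell_\infty$.

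Finally, we prove a dimension-free version of the formula for the $\ell_2$ adversary (Theorem~\ref{thm:highdim}). It shows that the rise can take the error from the Bayes level almost halfway back to random guessing (Corollary~\ref{cor:highdim}).

\section{Related Work}

The closest works are those of Min et al.\ \citep{min} and Chen et al.\ \citep{chen}, who studied the effect of the sample size for an $\ell_\infty$ adversary and a linear loss. We use their data model and the three regimes of \citep{min}. Section~\ref{sec:linear} explains why the double descent stated there does not hold for the exact minimizer. Dobriban et al.\ \citep{dobriban} derived optimal robust classifiers for Gaussian mixtures and also considered training with a linear loss. Hayes \citep{hayes} observed that gradient descent iterates oscillate around zero against a strong adversary and can remain accurate. Our results concern exact minimizers.

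Javanmard and Soltanolkotabi \citep{js} and Taheri et al.\ \citep{taheri} computed the errors of adversarially trained classifiers with convex losses when $n/d$ tends to a constant. The peak that we find lies at $n\asymp d^2$, which that limit does not see. Raghunathan et al.\ \citep{raghunathan} and Clarysse et al.\ \citep{clarysse} showed that adversarial training can be worse than standard training on small samples. We compare adversarial training with itself at different sample sizes.

Double descent is usually tied to the interpolation threshold \citep{belkin,nakkiran}, and Javanmard et al.\ \citep{jsh} found it there in adversarial linear regression. Nakkiran et al.\ \citep{optimalreg} showed that an optimal ridge penalty removes it from isotropic least squares. Our peak is unrelated to interpolation and survives every ridge penalty.

Three of our ingredients are known. The criterion for the minimizer to vanish is the classification analogue of a result of Ribeiro et al.\ \citep{ribeiro} on adversarial regression. The expansion of the Gaussian probability of a smooth region in terms of distance and curvature is familiar from the work of Efron and Tibshirani \citep{efron}, and its dependence on the sample size underlies Shimodaira's multiscale bootstrap \citep{shimodaira}. The convexity of the Bessel function ratio in Lemma~\ref{lem:omega} is due to Simpson and Spector \citep{simpson}, and bounds like those in that lemma go back to Amos \citep{amos}. We prove the versions that we need.

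\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\cN(y\mu,\Sigma)$, where $\mu\in\bR^d$ is nonzero and $\Sigma$ is positive definite. The training points $(x_1,y_1),\dots,(x_n,y_n)$ and the test point $(x,y)$ are independent draws from this distribution. The empirical class mean is
\[
u=\frac1n\sum_{i=1}^ny_ix_i\sim\cN(\mu,\Sigma/n).
\]
The adversary may move each input by at most $\eps$ in a norm $\|\cdot\|$. We measure its strength by
\[
\theta=\eps/\|\mu\|,\qquad \eta=1-\theta .
\]
We call $\eps=\|\mu\|$ the critical radius, since at this radius the adversary can make the two classes identically distributed.

A vector $w\ne0$ predicts $\sign\ip wx$, and $w=0$ predicts by a fair coin. Thus the zero vector has error $1/2$, with or without an attack.

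\section{Theoretical Results}

Section~\ref{sec:linear} treats the linear loss exactly. Section~\ref{sec:general} treats general norms and convex losses in a fixed dimension. Section~\ref{sec:highdim} lets the dimension grow.

\subsection{Gaussian Mixture with Linear Loss}\label{sec:linear}

For the loss $-y\ip wx$ and a constraint set $\Theta$, the robust classifier and its generalization error are
\begin{equation}\label{eq:linear}
\wrob_n=\argmin_{w\in\Theta}\frac1n\sum_{i=1}^n\max_{\|\tilde x_i-x_i\|\le\eps}\big(-y_i\ip w{\tilde x_i}\big),
\qquad L_n=\E\big[-y\ip{\wrob_n}x\big].
\end{equation}
The classifier depends on the data only through $u$, so $L_n$ is defined for all real $n>0$.

We begin with the setting of \citep{min}, where the norm is $\ell_\infty$, $\Theta=[-W,W]^d$, $\mu(j)>0$, and $\Sigma$ is diagonal with entries $\sigma^2(j)$. The objective equals $\sum_j(\eps|w(j)|-u(j)w(j))$. It is minimized by $w(j)=W\sign(u(j))\ind[|u(j)|>\eps]$, which gives
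\[
L_n=-W\sum_{j=1}^d\mu(j)\left[\Phi\Big(\frac{(\mu(j)-\eps)\sqrt n}{\sigma(j)}\Big)-\Phi\Big(-\frac{(\mu(j)+\eps)\sqrt n}{\sigma(j)}\Big)\right].
\]
This is strictly decreasing whenever $\eps\le\min_j\mu(j)$, a range that contains the medium regime of \citep[Theorem~1(b)]{min}. The discrepancy comes from the closed form $W\sign(u-\eps\sign u)$, which that paper quotes from \citep{chen}. When $0<|u(j)|<\eps$, this form contributes $W(\eps+|u(j)|)>0$ to the objective, whereas $w(j)=0$ contributes nothing. The double descent proved there therefore belongs to a different estimator. Our first result shows that the three regimes do describe the minimizer once the cubes are replaced by Euclidean balls.

\begin{theorem}[Proof in Appendix~\ref{app:linear}]\label{thm:linear}
Let $d\ge2$, $\Sigma=\sigma^2I$, $\|\cdot\|=|\cdot|$ and $\Theta=\{w:|w|\le W\}$, and define $L_n$ by \eqref{eq:linear}. There is a number $\delta_d\in[\frac2{d+1},1)$, depending only on $d$, with the following properties.
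\begin{enumerate}[label=(\alph*),nosep]
\item If $0<\eps\le\delta_d|\mu|$, then $L_n$ is strictly decreasing on $(0,\infty)$.
\item If $\delta_d|\mu|<\eps<|\mu|$, there are $0<N_1<N_2$ such that $L_n$ is strictly decreasing on $(0,N_1]$, strictly increasing on $[N_1,N_2]$, and strictly decreasing on $[N_2,\infty)$. As $\eps\uparrow|\mu|$, the point $N_1$ stays bounded and
\[
N_2\sim\frac{(d-1)\sigma^2}{2|\mu|(|\mu|-\eps)}.
\]
\item If $\eps\ge|\mu|$, there is $N_3>0$ such that $L_n$ is strictly decreasing on $(0,N_3]$ and strictly increasing on $[N_3,\infty)$.
\item For all sufficiently large $d$, we have $\log d-2\log\log d\le d(1-\delta_d)\le\log d$.
\end{enumerate}
\end{theorem}

For every $\eps<|\mu|$, the robust classifier converges to $W\mu/|\mu|$, which is also the best classifier for clean data. So the increasing stage in part (b) does not come from a conflict between robustness and accuracy. The assumption $d\ge2$ is necessary. For $d=1$ the ball is an interval, and the formula preceding the theorem shows that there is no medium regime. The factor $(d-1)/|\mu|$ in $N_2$ is the sum of the principal curvatures of the critical sphere, and we show next that curvature plays this role in general.

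\subsection{General Norms and Convex Losses}\label{sec:general}

Let $\ell:\bR\to\bR$ be convex, nonincreasing and three times continuously differentiable near $0$, with $\ell'(0)<0$ and subgradients of size $O(1+|t|)$ at $t$. For $\lambda\ge0$, let
\begin{equation}\label{eq:erm}
\wrob_n\in\argmin_{w\in\bR^d}\ \frac1n\sum_{i=1}^n\max_{\|\tilde x_i-x_i\|\le\eps}\ell\big(y_i\ip w{\tilde x_i}\big)+\frac\lambda2|w|^2 .
\end{equation}
Ties may be broken in any measurable way, and the output is arbitrary if there is no minimizer. We rescale the objective so that $\ell'(0)=-1$, write $\beta=\ell''(0)$, and assume $\beta+\lambda>0$. We call such a pair $(\ell,\lambda)$ \emph{admissible}. Examples are the logistic and squared hinge losses with $\lambda\ge0$, and the hinge and linear losses with $\lambda>0$. Let $\Err_n$ be the expected 0-1 error of $\wrob_n$ on a clean test point. Let $\Rob_n$ be its expected 0-1 error under the worst perturbation of size $\eps$.

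We call $\mu$ \emph{regular} if there are a vector $a$ and a positive semidefinite matrix $Q$ such that every subgradient of $\|\cdot\|$ at $\mu+x$ equals $a+Qx+o(|x|)$ as $x\to0$. By Alexandrov's theorem, almost every $\mu$ is regular, whatever the norm \citep[Theorems 13.2 and 13.51]{rw}.

The relevant geometry is that of the critical ball in coordinates where the noise is white. Put
\[
K=\{\Sigma^{-1/2}x:\|x\|\le\|\mu\|\},\qquad m=\Sigma^{-1/2}\mu\in\partial K .
\]
The outer unit normal, tangential projection, shape operator and mean curvature of $\partial K$ at $m$ are
\[
\nu=\frac{\Sigma^{1/2}a}{|\Sigma^{1/2}a|},\qquad P=I-\nu\nu^\top,\qquad
S=\frac{P\Sigma^{1/2}Q\Sigma^{1/2}P}{|\Sigma^{1/2}a|},\qquad H=\tr S .
\]
Thus $H$ is the sum of the principal curvatures. Homogeneity gives $\ip a\mu=\|\mu\|$ and $Q\mu=0$, so $H>0$ if and only if $Q\ne0$. We also set
\[
\gamma=\ip\nu m>0,\qquad \rho=\gamma\eta,\qquad A=\Phi(\gamma)-\tfrac12 .
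\]
The classifier $w=a$ has clean error $\frac12-A$ and robust error $\Phi(-\rho)$. Finally, let
\[
M=\beta I+\lambda\Sigma^{-1},\qquad b=\frac{SM\nu}{\ip\nu{M\nu}},\qquad H_\lambda=H-\frac{2\varphi(\gamma)}A\ip mb .
\]
If $\lambda=0$ or $\Sigma$ is a multiple of the identity, then $b=0$ and $H_\lambda=H$.

\begin{theorem}[Proof in Appendix~\ref{app:general}]\label{thm:general}
Fix a norm, a regular $\mu$, a covariance $\Sigma$ and an admissible pair $(\ell,\lambda)$.
\begin{enumerate}[label=(\alph*),nosep]
\item There are a constant $C$ and a sequence $r_n\to0$ such that, for all $n\ge1$ and $0\le\eps\le\|\mu\|$,
\[
\left|\Err_n-\frac12+A\,\Phi\Big(\rho\sqrt n+\frac{H_\lambda}{2\sqrt n}\Big)\right|\le C\rho+\frac{r_n}{\sqrt n}.
\]
\item If $b=0$, then as $n\to\infty$ and $\eps\uparrow\|\mu\|$ at any relative rate,
\[
\Rob_n=\frac12-\varphi(0)\,\Phi(\rho\sqrt n)\Big(\rho-\frac H{2n}\Big)+o\Big(\rho+\frac1n\Big).
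\]
\item If the norm is linear near $\mu$, there are $\eps_0<\|\mu\|$ and constants $C_k$ such that
$|\Err_n-\frac12+A\Phi(\rho\sqrt n)|\le C_kn^{-k}$ for all $k,n\ge1$ and $\eps_0\le\eps\le\|\mu\|$.
\end{enumerate}
\end{theorem}

When $H_\lambda>0$, the argument of $\Phi$ in part (a) first decreases and then increases with $n$. This gives the following double descent, in which the first descent is measured from the error $1/2$ of a learner without data.

\begin{cor}[Proof in Appendix~\ref{app:general}]\label{cor:peak}
In the setting of Theorem~\ref{thm:general}, suppose that $H_\lambda>0$ and let $N_*=H_\lambda/(2\rho)$. There are $n_0$ and $\eps_0<\|\mu\|$ such that the following hold for $\eps_0<\eps<\|\mu\|$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Err_{n_0}<\frac12-\frac A2$.
\item $\Err_{2n}>\Err_n$ for all $n_0\le n\le N_*/2$.
\item $\Err_{2n}<\Err_n$ for all $N_*\le n\le\rho^{-2}$, and $\limsup_{n\to\infty}\Err_n\le\frac12-A+C\rho$.
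\item The maximum of $\Err_n$ over $n\ge n_0$ is attained. As $\eps\uparrow\|\mu\|$, every maximizer is $(1+o(1))N_*$ and the maximum tends to $\frac12-\frac A2$.
\end{enumerate}
\end{cor}

When $b=0$, neither the position nor the height of the peak depends on the loss or the penalty, to leading order. The position also has a second meaning. Take $n\sim tN_*$ with $t$ fixed, and let $\eps\uparrow\|\mu\|$. By Theorem~\ref{thm:general}(b), eventually $\Rob_n>1/2$ if $t<1$, and $\Rob_n<1/2$ if $t>1$. The clean error is therefore worst just as the classifier begins to withstand the attack better than a coin.

For $\ell_p$ with $1<p<\infty$ and $d\ge2$, every $\mu$ without zero coordinates is regular. There $Q$ is a positive diagonal matrix minus a matrix of rank one, so $H>0$. For $\ell_1$, $\ell_\infty$ and every other polyhedral norm, almost every $\mu$ falls under Theorem~\ref{thm:general}(c). The error may then rise early on, but any rise after sample size $n$ is at most $2C_kn^{-k}$. In particular, for each fixed $\alpha>0$ and all small $\rho$, doubling the data helps throughout $\rho^{-\alpha}\le n\le\rho^{-2}$, because the main term then improves by at least a constant multiple of $\rho$. With $H_\lambda>0$, doubling the data keeps hurting until $n$ is of order $1/\rho$.

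\subsection{High Dimensions}\label{sec:highdim}

To see how large the rise can be, we return to the $\ell_2$ adversary with $\Sigma=\sigma^2I$. Here
\[
\gamma=\frac{|\mu|}\sigma,\qquad \rho=\frac{|\mu|-\eps}\sigma,\qquad H=\frac{d-1}\gamma ,
\]
and $\frac12-A=\Phi(-\gamma)$ is the Bayes error. Note that $H/(2\rho)$ is the expression for $N_2$ in Theorem~\ref{thm:linear}.

\begin{theorem}[Proof in Appendix~\ref{app:highdim}]\label{thm:highdim}
Let $\|\cdot\|=|\cdot|$ and $\Sigma=\sigma^2I$, and let $(\ell,\lambda)$ be admissible. There is a constant $C$, depending only on $\ell,\lambda,\sigma$ and $|\mu|$, such that for all $d\ge2$, $n\ge1$ and $0\le\eps\le|\mu|$,
\[
\left|\Err_n-\frac12+A\,\Phi\Big(\rho\sqrt n+\frac H{2\sqrt n}\Big)\right|\le C\Big(\rho+\sqrt{d/n}\Big).
\]
\end{theorem}

\begin{cor}[Proof in Appendix~\ref{app:highdim}]\label{cor:highdim}
In the setting of Theorem~\ref{thm:highdim}, fix $\ell,\lambda,\sigma,|\mu|$ and $\tau>0$. Let $\eps=(1-\tau/d)|\mu|$ and $d\to\infty$. Then
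\[
\Err_n\to\begin{cases}
\frac12&\text{if }n/d\to0\text{ and }\lambda>0,\\[2pt]
\Phi(-\gamma)&\text{if }n/d\to\infty\text{ and }n/d^2\to0,\\[2pt]
\frac12-A\,\Phi\big(\tau\sqrt t+\frac1{2\sqrt t}\big)&\text{if }\gamma^2n/d^2\to t\in(0,\infty),\\[2pt]
\Phi(-\gamma)&\text{if }n/d^2\to\infty .
\end{cases}
\]
In the third case, the stated limit remains a lower bound on $\liminf\Err_n$ if $\lambda\ge0$ is allowed to depend on $n$, $d$ and the data.
\end{cor}

Thus logistic regression and the support vector machine learn an essentially optimal classifier, lose it with constant probability when given much more data, and then learn it again. The limiting curve peaks at $t=1/(2\tau)$ with height $\frac12-A\Phi(\sqrt{2\tau})$. For $\gamma=2$, the Bayes error is about $2.3\%$. The peak is about $10\%$ for $\tau=1/2$, and it approaches about $26\%$ as $\tau\to0$.

\section{Conclusion}

The radius of the adversary does not by itself determine how a robust classifier responds to more data. Near the critical radius, the curvature of the perturbation set produces a long increasing stage, and the ratio of curvature to margin determines where that stage ends. The effect needs neither interpolation nor a trade-off between robustness and accuracy. Its range is limited, however: with isotropic noise and a linear loss, it occupies a fraction of about $(\log d)/d$ of the subcritical radii. We have treated exact minimizers over linear classifiers without an intercept. Extending the analysis to intercepts and to nonlinear models remains open.

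\appendix

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We show that $dL_n/dn$ is a negative function times a strictly convex function of $n$. The notation introduced in this appendix is local to it.

The objective in \eqref{eq:linear} is $\eps|w|-\ip wu$, so almost surely $\wrob_n=W\frac u{|u|}\ind[|u|>\eps]$. Let $s=\sqrt n|\mu|/\sigma$ and $U\sim\cN(se_1,I)$. Then
\[
L_n=-W|\mu|\,G(s),\qquad G(s)=\E\Big[\frac{U_1}{|U|}\ind[|U|>\theta s]\Big].
\]
Define $B(z)=(2\pi)^{-d/2}\int_{|x|=1}e^{zx_1}\,dx$, using surface measure. In polar coordinates,
\begin{equation}\label{eq:G}
G(s)=\int_{\theta s}^\infty r^{d-1}e^{-(r^2+s^2)/2}B'(rs)\,dr .
\end{equation}
The radial function $B(|\cdot|)$ equals its own Laplacian, so $B''+(d-1)B'/z=B$. Differentiating gives
\begin{equation}\label{eq:ode}
B'''+\frac{d-1}zB''-B'=\frac{d-1}{z^2}B' .
\end{equation}
Moreover, $B'>0$ on $(0,\infty)$, and $B'(z)$ is proportional to $z+\frac{z^3}{2(d+2)}+O(z^5)$ near $0$. Let
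\[
\omega(z)=\frac{zB''(z)}{B'(z)}-1 .
\]
In terms of Bessel functions, $\omega(z)=zI_{d/2+1}(z)/I_{d/2}(z)$.

\begin{lemma}\label{lem:omega}
The function $\omega$ is positive and strictly convex on $(0,\infty)$, and
\begin{equation}\label{eq:omegabounds}
z-\frac{d+1}2<\omega(z)<z-\frac d2+\frac{d^2}{8z}.
\end{equation}
As $z\to\infty$, we have $\omega(z)=z-\frac{d+1}2+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $z\omega'=z^2-d\omega-\omega^2$. Rearranging this identity and differentiating it twice, we get
\begin{align}
(\omega+d/2)^2&=z^2-z\omega'+d^2/4,\label{eq:r0}\\
z\omega''&=2z-(1+d+2\omega)\omega',\label{eq:r1}\\
z\omega'''&=2(1-\omega'^2)-(2+d+2\omega)\omega''.\label{eq:r2}
\end{align}
Near $0$, $\omega$ is analytic with $\omega(z)=z^2/(d+2)+O(z^4)$, so $\omega''>0$ there. Suppose that $\omega''$ has a first positive zero $z_0$. Then $\omega,\omega'>0$ and $\omega''\ge0$ on $(0,z_0]$. If $\omega'=1$ at a point of this interval, then \eqref{eq:r0} and $d>1$ give $\omega+d/2>z-1/2$, and \eqref{eq:r1} gives $\omega''<0$, which is impossible. Hence $0<\omega'<1$ on $(0,z_0]$. Now \eqref{eq:r2} gives $\omega'''(z_0)>0$, contradicting the choice of $z_0$.

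So $\omega''>0$ everywhere, and the same argument gives $\omega>0$ and $0<\omega'<1$ everywhere. Inserting these bounds in \eqref{eq:r0} proves \eqref{eq:omegabounds}. Since $\omega$ is convex and $\omega(z)/z\to1$, we have $\omega'(z)\to1$. The last claim now follows from \eqref{eq:r0}.
\end{proof}

For $z,\theta>0$, define
\begin{align*}
J(z,\theta)&=\int_1^\infty y^{d-2}\exp\Big(\int_1^y\omega(zv)\frac{dv}v-\frac{\theta z(y^2-1)}2\Big)dy,\\
\Psi(z,\theta)&=1+\omega(z)-\theta z+(d-1)J(z,\theta).
\end{align*}
By \eqref{eq:omegabounds}, both functions are finite and continuous.

\begin{lemma}\label{lem:psi}
The derivative $G'(s)$ has the sign of $\Psi(\theta s^2,\theta)$. The function $\Psi$ is strictly convex in $z$, strictly decreasing in $\theta$, and tends to $+\infty$ as $z\downarrow0$.
\end{lemma}

\begin{proof}
Put $R=\theta s$ and $z=Rs$. Differentiating \eqref{eq:G} gives
\[
e^{s^2/2}G'(s)=-\theta R^{d-1}e^{-R^2/2}B'(z)+\int_R^\infty r^{d-1}e^{-r^2/2}\big[rB''(rs)-sB'(rs)\big]dr .
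\]
Integrate the term with $B''$ by parts, using $re^{-r^2/2}=-(e^{-r^2/2})'$, and apply \eqref{eq:ode}. This yields
\[
e^{s^2/2}G'(s)=R^{d-1}e^{-R^2/2}\big[B''(z)-\theta B'(z)\big]+\frac{d-1}s\int_R^\infty r^{d-3}e^{-r^2/2}B'(rs)\,dr .
\]
Substitute $r=Ry$. Since $R^2=\theta z$ and $B'(zy)/B'(z)=y\exp(\int_1^y\omega(zv)\,dv/v)$, the right side equals $R^{d-1}e^{-R^2/2}z^{-1}B'(z)\,\Psi(z,\theta)$. This proves the first claim.

By Lemma~\ref{lem:omega}, the exponent in $J$ is convex in $z$ for every $y\ge1$. Hence $J$ is convex and $\Psi$ is strictly convex. Monotonicity in $\theta$ is clear. Finally, $J\ge\int_1^\infty e^{-\theta z(y^2-1)/2}dy\to\infty$ as $z\downarrow0$.
\end{proof}

We also need two estimates of $J$.

\begin{lemma}\label{lem:J}
Let $0<\theta\le1$ and $\eta=1-\theta$. Then
\begin{equation}\label{eq:Jup}
J(z,\theta)\le\sqrt{\frac{2\pi}{\theta z}}\exp\Big(\frac1{2\theta z}\Big(\frac d2+\frac{d^2}{8z}+\eta z\Big)^2\Big).
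\end{equation}
If $d\ge5$ and $D=(d-5)/2$, then
\begin{equation}\label{eq:Jlow}
J(z,\theta)\ge(D+z)^{-1/2}e^{2\theta D\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $y=1+x$. By the upper bound in \eqref{eq:omegabounds}, the logarithm of the integrand of $J$ is at most $(\frac d2+\frac{d^2}{8z}+\eta z)x-\theta zx^2/2$. Integrating over all real $x$ gives \eqref{eq:Jup}.

By the lower bound in \eqref{eq:omegabounds}, the same logarithm is at least
\[
D\log(1+x)+\eta zx-\theta zx^2/2\ge(D+\eta z)x-(D+z)x^2/2 .
\]
The right side is maximized at a nonnegative $x$, so the integral over $x\ge0$ is at least half of the full Gaussian integral. Thus $J\ge\sqrt{\frac\pi{2(D+z)}}\exp\big(\frac{(D+\eta z)^2}{2(D+z)}\big)$. Finally, $(D+\eta z)^2=(\theta D+\eta(D+z))^2\ge4\theta D\eta(D+z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The variable $z=\theta s^2=n\eps|\mu|/\sigma^2$ is proportional to $n$, and $dL_n/dn$ has the sign of $-\Psi(z,\theta)$.

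We start with part (c). Lemma~\ref{lem:omega} and \eqref{eq:Jup} give $\Psi(z,1)\to-(d-1)/2<0$ as $z\to\infty$. For $\theta\ge1$, we have $\Psi(z,\theta)\le\Psi(z,1)$. A strictly convex function that is bounded above at infinity is strictly decreasing. So $\Psi(\cdot,\theta)$ changes sign exactly once, from positive to negative.

Next, consider the set of $\theta>0$ for which $\Psi(\cdot,\theta)$ takes a negative value. It is open, contains $1$, and is closed under increasing $\theta$. So it equals $(\delta_d,\infty)$ for some $\delta_d<1$. By Lemma~\ref{lem:omega},
\[
1+\omega(z)>\max\Big\{1,\,z-\frac{d-1}2\Big\}\ge\frac{2z}{d+1},
\]
so $\delta_d\ge2/(d+1)$. For $\theta\le\delta_d$, the function $\Psi(\cdot,\theta)$ is nonnegative and has at most one zero. This proves (a).

For $\theta<1$, \eqref{eq:omegabounds} gives
\begin{equation}\label{eq:psilow}
\Psi(z,\theta)>\eta z-\frac{d-1}2+(d-1)J(z,\theta),
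\end{equation}
so $\Psi\to+\infty$ at both ends of $(0,\infty)$. If also $\theta>\delta_d$, strict convexity gives exactly two zeros $z_1<z_2$ and the sign pattern $+,-,+$. Fix $z_0$ with $\Psi(z_0,1)<0$. By continuity, $z_1<z_0$ for $\theta$ near $1$. For fixed $c>0$, Lemma~\ref{lem:omega} and \eqref{eq:Jup} give $\Psi(c/\eta,1-\eta)\to c-(d-1)/2$ as $\eta\downarrow0$. Hence $\eta z_2\to(d-1)/2$, which proves (b).

For (d), let $d\to\infty$ and first take $\eta=(\log d)/d$. If $\eta z\ge(d-1)/2$, then $\Psi>0$ by \eqref{eq:psilow}. Otherwise $D+z\le d/\eta$, and \eqref{eq:Jlow} gives
\[
J\ge\sqrt{\eta/d}\;e^{\theta(d-5)\eta}=(1+o(1))\sqrt{\log d}>\tfrac12 ,
\]
so again $\Psi>0$. Therefore $1-\eta\le\delta_d$.

Now take $\eta=(\log d-2\log\log d)/d$, $\kappa=1/\log d$ and $z=(1-\kappa)d/(2\eta)$. For large $d$, we have $d^2/(8z)\le\log d$ and $\frac d2+\frac{d^2}{8z}+\eta z\le d$. Also $d^2/(2\theta z)=d\eta+O(1)$ and $z^{-1/2}=O(\sqrt{\log d}/d)$. So \eqref{eq:Jup} gives $J=O((\log d)^{-3/2})$. By \eqref{eq:omegabounds},
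\[
\Psi(z,\theta)\le1-\frac d{2\log d}+\log d+O\Big(\frac d{(\log d)^{3/2}}\Big)<0 .
\]
Therefore $1-\eta>\delta_d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:peak}}\label{app:general}

We work in whitened coordinates and assume $0\le\theta\le1$. Write $v=\Sigma^{1/2}w$ and $z_i=\Sigma^{-1/2}y_ix_i=m+\xi_i$, where the $\xi_i$ are independent standard normal vectors. Let
\[
\bar\xi=\frac1n\sum_i\xi_i,\qquad \widehat\Sigma=\frac1n\sum_i\xi_i\xi_i^\top,\qquad \Lambda=\lambda\Sigma^{-1},\qquad \zeta=|\bar\xi|+\eta|m| .
\]
Let $h(v)=\max_{p\in K}\ip vp$. Since $\ell$ is nonincreasing, the objective in \eqref{eq:erm} is the convex function
\[
F(v)=\frac1n\sum_i\ell(t_i)+\frac12\ip v{\Lambda v},\qquad t_i=\ip v{z_i}-\theta h(v).
\]
For $v\ne0$ put $\hat v=v/|v|$. Its clean error is $\Phi(-\ip{\hat v}m)$ and its robust error is $\Phi(\theta h(\hat v)-\ip{\hat v}m)$. The assumptions on $\ell$ give, for all real $t$ and all $\alpha\in-\partial\ell(t)$,
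\begin{equation}\label{eq:alpha}
\alpha\ge0,\qquad|\alpha-1|\le C|t|,\qquad|\alpha-1+\beta t|\le Ct^2 .
\end{equation}
Near $0$ this is Taylor's theorem, and elsewhere it follows from the growth bound.

The first two lemmas hold with constants that do not depend on $d$. We use them again in Appendix~\ref{app:highdim}.

\begin{lemma}\label{lem:zero}
If $\|u\|<\eps$, then $0$ is the unique minimizer of $F$. If $\|u\|>\eps$, then $0$ is not a minimizer. For every nonzero minimizer $v$, there are $\alpha_i\in-\partial\ell(t_i)$ and $p\in\partial K$ with $\ip vp=h(v)$ such that
\begin{equation}\label{eq:kkt}
\frac1n\sum_i\alpha_i(z_i-\theta p)=\Lambda v .
\end{equation}
These statements hold for every $\lambda\ge0$.
\end{lemma}

\begin{proof}
The derivative of $F$ at $0$ in the direction $v$ is $\theta h(v)-\ip v{m+\bar\xi}$. If $\|u\|<\eps$, then $m+\bar\xi$ is interior to $\theta K$, and this derivative is positive for all $v\ne0$. If $\|u\|>\eps$, then $m+\bar\xi\notin\theta K$, and it is negative for a separating $v$.

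By the chain rule for subgradients, a minimizer satisfies \eqref{eq:kkt} with a separate $p_i\in\partial h(v)$ in each term. The set $\partial h(v)=\{p\in K:\ip vp=h(v)\}$ is convex, so we may replace the $p_i$ by their average with weights $\alpha_i$, or by any point of the set if all weights vanish.
\end{proof}

Let $\cS$ be the event that, for every unit vector $e$ and real $t$, at least half of the indices satisfy $|\ip e{\xi_i}+t|\ge1/2$. A slab of width one has Gaussian measure less than $0.39$ and is a difference of two nested halfspaces. By the Vapnik--Chervonenkis and bounded differences inequalities, the empirical and true measures of all halfspaces differ by at most $C\sqrt{d/n}+t$ with probability at least $1-e^{-2nt^2}$ \citep[Theorems 8.3.23 and 2.9.1]{vershynin}. Hence there are absolute constants $C_1,c_1>0$ such that
\begin{equation}\label{eq:slab}
\bP(\cS^c)\le e^{-c_1n}\qquad\text{for }n\ge C_1d .
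\end{equation}

\begin{lemma}\label{lem:small}
There is $c_0>0$, depending only on $\ell$ and the least eigenvalue of $\Lambda$, such that on $\cS\cap\{\zeta<c_0\}$ the function $F$ has a minimizer and every minimizer satisfies $|v|\le\zeta/c_0$.
\end{lemma}

\begin{proof}
Let $D(t)=\ell(t)-\ell(0)+t\ge0$. Since $h(v)\ge\ip vm$, the average of the $t_i$ is at most $\ip v{\bar\xi+\eta m}\le\zeta|v|$. Thus
\[
F(v)-F(0)\ge-\zeta|v|+\frac1n\sum_iD(t_i)+\frac12\ip v{\Lambda v}.
\]
If $\beta>0$, convexity gives $D(t)\ge c\min\{t^2,1\}$, and on $\cS$ at least half of the $t_i$ satisfy $|t_i|\ge|v|/2$. If $\beta=0$, then $\Lambda$ is positive definite. In both cases, $F(v)-F(0)\ge-\zeta|v|+c_0|v|^2$ for $|v|\le1$. When $\zeta<c_0$, this shows that $F>F(0)$ on the unit sphere, and by convexity also outside it. Both claims follow.
\end{proof}

In the rest of this appendix, constants may depend on the norm and on $d,\mu,\Sigma,\ell,\lambda$, but not on $n$, $\eps$ or the sample. Every term written $o(n^{-1/2})$ is uniform in $\eps$.

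We next record what regularity says about $K$. Integrating subgradients along segments gives $\|\mu+x\|=\|\mu\|+\ip ax+\frac12\ip x{Qx}+o(|x|^2)$. The gauge of $K$ is strictly increasing in the direction $\nu$ near $m$. So there is a function $f\ge0$ such that, for all small $x\perp\nu$ and small $t$,
\begin{equation}\label{eq:graph}
m+x+t\nu\in K\iff t\le-f(x),\qquad\text{and}\qquad \big|f(x)-\tfrac12\ip x{Sx}\big|\le|x|^2\psi(|x|).
\end{equation}
Here $\psi$ is bounded and nondecreasing, $\psi(t)\to0$ as $t\downarrow0$, and we may assume $\psi(t)\ge\min\{t,1\}$. Outside a small ball we define $f(x)=\frac12\ip x{Sx}$, so that the inequality in \eqref{eq:graph} holds for all $x\perp\nu$. Outer normals of $K$ are positive multiples of subgradients of its gauge. Normalizing these, and enlarging $\psi$, we find that every outer unit normal $\nu'$ at a point $p\in\partial K$ near $m$ satisfies
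\begin{equation}\label{eq:normal}
|\nu'-\nu-S(p-m)|\le|p-m|\,\psi(|p-m|).
\end{equation}
Here we used $\ip\nu{p-m}=O(|p-m|^2)$, which follows from \eqref{eq:graph}.

Fix a sufficiently small constant $\zeta_0\in(0,1)$, and assume $\eta\le\eta_0=\min\{\frac12,\frac{\zeta_0}{2|m|}\}$. Define
\[
\cG=\cS\cap\Big\{|\bar\xi|\le\frac{\zeta_0}2\Big\}\cap\Big\{\frac1n\sum_i|\xi_i|^3\le1+\E|\xi_1|^3\Big\}.
\]
On $\cG$ we have $\zeta\le\zeta_0$. By \eqref{eq:slab} and Markov's inequality for the moments of order $2k$, we have $\bP(\cG^c)=O(n^{-k})$ for every $k$.

The next lemma identifies the direction of the minimizer. When $b=0$, its leading fluctuation involves only the tangential part of $\bar\xi$.

\begin{lemma}\label{lem:direction}
Let $R=\eta+\zeta\psi(C\zeta)+\zeta\|\widehat\Sigma-I\|_{\mathrm{op}}$ for a sufficiently large constant $C$. On $\cG$, every nonzero minimizer $v$ and the point $p$ of Lemma~\ref{lem:zero} satisfy $|p-m|=O(\zeta)$ and
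\[
p-m=\bar\xi-\frac{\ip\nu{\bar\xi}}{\ip\nu{M\nu}}M\nu+O(R),\qquad
\hat v=\nu+S\bar\xi-\ip\nu{\bar\xi}\,b+O(R).
\]
Moreover, $(\E R^2)^{1/2}\le O(\eta)+o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $q=m-\theta p$, which is bounded. Then $z_i-\theta p=q+\xi_i$ and $t_i=\ip v{q+\xi_i}$. By \eqref{eq:alpha}, \eqref{eq:kkt} and the third moment bound in $\cG$,
\[
q+\bar\xi=\Lambda v+\frac\beta n\sum_i(q+\xi_i)(q+\xi_i)^\top v+O(|v|^2).
\]
Lemma~\ref{lem:small} gives $|v|=O(\zeta)$. So $q=O(\zeta)$ and $p-m=\eta p-q=O(\zeta)$. Substituting $q=O(\zeta)$ back in the right side gives $q+\bar\xi=Mv+O(R)$, since $\zeta^2\le R$.

The vector $\hat v$ is an outer normal at $p$, so \eqref{eq:normal} gives $v=|v|\nu+O(\zeta^2)$. Therefore
\[
p-m=\bar\xi-|v|M\nu+O(R).
\]
Taking the inner product with $\nu$ and using $\ip\nu{p-m}=O(\zeta^2)$, we get $|v|=\ip\nu{\bar\xi}/\ip\nu{M\nu}+O(R)$. This proves the first expansion, and \eqref{eq:normal} gives the second.

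For the moment bound, note that $\zeta\psi(C\zeta)\le O(\eta)+2|\bar\xi|\psi(2C|\bar\xi|)$. Since $\sqrt n\,\bar\xi$ is standard normal, the last term has $L^2$ norm $o(n^{-1/2})$ by dominated convergence. By the Cauchy--Schwarz inequality, $\zeta\|\widehat\Sigma-I\|_{\mathrm{op}}$ has $L^2$ norm $O((\eta+n^{-1/2})n^{-1/2})$.
\end{proof}

We now describe the event that the minimizer is nonzero. Let $g=\sqrt n\ip\nu{\bar\xi}$ and $Y=P\bar\xi$, which are independent. Define
\[
c=\rho\sqrt n,\qquad \Delta=\theta\sqrt n\,f\Big(\frac{\eta Pm+Y}\theta\Big),\qquad \cA=\{g>-c-\Delta\}.
\]
The inequality $\|u\|>\eps$ means that $m+(\eta m+\bar\xi)/\theta\notin K$. By \eqref{eq:graph}, it is equivalent to $\cA$ on the event $\cG$. Note that
\begin{equation}\label{eq:Delta}
0\le\Delta\le C\sqrt n\,(\eta^2+|Y|^2),\qquad \varphi(c)\sqrt n\,\eta^2=\eta\,c\,\varphi(c)/\gamma=O(\eta).
\end{equation}

\begin{lemma}\label{lem:region}
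We have
\[
\bP(\cA)=\Phi(c)+\frac{H\varphi(c)}{2\sqrt n}+O(\eta)+o(n^{-1/2}),\qquad
\E[\bar\xi\,\ind_\cA]=\frac{\varphi(c)}{\sqrt n}\,\nu+O\Big(\eta+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
Conditioning on $Y$ gives $\bP(\cA)=\E\Phi(c+\Delta)$. Let $\Delta_0=\frac{\sqrt n}2\ip Y{SY}\ge0$. Then $\E\Delta_0=H/(2\sqrt n)$ and $\E\Delta_0^2=O(1/n)$, so
\[
\E\Phi(c+\Delta_0)=\Phi(c)+\frac{H\varphi(c)}{2\sqrt n}+O(1/n).
\]
By \eqref{eq:graph},
\[
|\Delta-\Delta_0|\le C\sqrt n\,\big(\eta^2+\eta|Y|+\eta|Y|^2+|Y|^2\psi(4|Y|)\big),
\]
and hence $\E|\Delta-\Delta_0|\le O(\sqrt n\,\eta^2+\eta)+o(n^{-1/2})$. Since $c,\Delta,\Delta_0\ge0$, we have $|\Phi(c+\Delta)-\Phi(c+\Delta_0)|\le\varphi(c)|\Delta-\Delta_0|$. The first claim follows from \eqref{eq:Delta}.

Conditioning on $Y$ again, and using $\E Y=0$,
\[
\E[\bar\xi\,\ind_\cA]=\frac\nu{\sqrt n}\,\E\varphi(c+\Delta)+\E\big[Y\big(\Phi(c+\Delta)-\Phi(c)\big)\big].
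\]
Both $\varphi$ and $\Phi$ are $1$-Lipschitz. So the error in the second claim is at most $\E[(n^{-1/2}+|Y|)\Delta]$, which is $O(\eta^2+1/n)$ by \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $\eta>\eta_0$, part (a) holds after enlarging $C$, so assume $\eta\le\eta_0$. Up to a null set, the minimizer is zero on $\cG\setminus\cA$ and nonzero on $\cG\cap\cA$. On the latter event, Lemma~\ref{lem:direction} and Taylor's theorem give
\[
\Phi(\ip{\hat v}m)-\tfrac12=A+\varphi(\gamma)\big(\ip m{S\bar\xi}-\ip\nu{\bar\xi}\ip mb\big)+O(R).
\]
We take expectations. By the Cauchy--Schwarz inequality, the contributions of $\cG^c$ are $O(n^{-k})$ for every $k$. Using Lemma~\ref{lem:region} and $S\nu=0$, we obtain
\begin{align*}
\frac12-\Err_n&=A\Big(\Phi(c)+\frac{H\varphi(c)}{2\sqrt n}\Big)-\varphi(\gamma)\ip mb\frac{\varphi(c)}{\sqrt n}+O(\eta)+o(n^{-1/2})\\
&=A\,\Phi\Big(c+\frac{H_\lambda}{2\sqrt n}\Big)+O(\eta)+o(n^{-1/2}).
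\end{align*}
This proves (a).

For (b), we work on $\cG\cap\cA$, where $R=O(\zeta)$. The robust margin is
\[
\kappa=\ip{\hat v}m-\theta h(\hat v)=\eta\ip{\hat v}p-\ip{\hat v}{p-m}.
\]
Its first term is $\rho+O(\eta\zeta)$. Write $p-m=x-f(x)\nu$ with $x\perp\nu$. By \eqref{eq:graph} and \eqref{eq:normal},
\[
\ip{\hat v}{p-m}=-f(x)+\ip x{Sx}+O(\zeta R)=\tfrac12\ip x{Sx}+O(\zeta R).
\]
Since $b=0$ means $SM\nu=0$, Lemma~\ref{lem:direction} gives $\ip x{Sx}=\ip Y{SY}+O(\zeta R)$. Also $\kappa^2=O(\eta^2+\zeta^4)=O(\zeta R)$. Therefore
\[
\Phi(-\kappa)=\tfrac12-\varphi(0)\big(\rho-\tfrac12\ip Y{SY}\big)+O(\zeta R).
\]
As $n\to\infty$ and $\eta\to0$, the moment bound for $R$ gives $\E[\zeta R]=o(\rho+1/n)$. By \eqref{eq:Delta}, the difference $\Phi(c+\Delta)-\Phi(c)\in[0,\varphi(c)\Delta]$ tends to $0$ in $L^2$. Hence
\[
\E\big[\big(\rho-\tfrac12\ip Y{SY}\big)\ind_\cA\big]=\E\big[\big(\rho-\tfrac12\ip Y{SY}\big)\Phi(c+\Delta)\big]=\Phi(c)\Big(\rho-\frac H{2n}\Big)+o\Big(\rho+\frac1n\Big),
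\]
which proves (b).

In (c), we may take $f=0$, and $\nu$ is the only outer unit normal near $m$. Since $|p-m|=O(\zeta_0)$, we have $\hat v=\nu$ on $\cG\cap\cA$ if $\zeta_0$ is small enough. Also $\bP(\cA)=\Phi(c)$ exactly. So the error is at most $\bP(\cG^c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peak}]
We may assume that $r_n$ is nonincreasing. In each step we first take $n_0$ large and then take $\rho$ small. Put
\[
x_n=\rho\sqrt n+\frac{H_\lambda}{2\sqrt n}=\sqrt{\frac{H_\lambda\rho}2}\left(\sqrt{\frac n{N_*}}+\sqrt{\frac{N_*}n}\right),\qquad
T_n=\frac1A\Big(\frac12-\frac A2-\Err_n\Big).
\]
Theorem~\ref{thm:general}(a) says that $T_n=\Phi(x_n)-\frac12+e_n$ with $A|e_n|\le C\rho+r_n/\sqrt n$. In particular, $|e_n|\le r_n'x_n$ for a nonincreasing sequence $r_n'\to0$ that does not depend on $\eps$. We use the second bound when $x_n\le1$ and the first when $x_n>1$. Since $\varphi(1)>1/5$, they give
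\begin{equation}\label{eq:T}
T_n\ge\tfrac15\min\{x_n,1\}\qquad\text{for all }n\ge n_0 .
\end{equation}
This proves (a).

For (b) and (c), we compute
\[
x_n-x_{2n}=\big(1-2^{-1/2}\big)\Big(\frac{H_\lambda}{2\sqrt n}-\sqrt2\,\rho\sqrt n\Big).
\]
For an absolute constant $c'>0$, this is at least $c'x_n$ when $n\le N_*/2$, and at most $-c'x_n$ when $n\ge N_*$. In the stated ranges $x_n,x_{2n}\le2$, so $|\Phi(x_n)-\Phi(x_{2n})|\ge\varphi(2)c'x_n$. This exceeds $|e_n|+|e_{2n}|\le3r_n'x_n$, which proves both comparisons. The bound on the limit superior is immediate from Theorem~\ref{thm:general}(a).

For (d), at $n=\lceil N_*\rceil$ we have $T_n=(1+o(1))\varphi(0)\sqrt{2H_\lambda\rho}$ as $\rho\to0$. Since $x_n\to\infty$ for fixed $\rho$, \eqref{eq:T} shows that $T_n$ attains its minimum over $n\ge n_0$. It also shows that this minimum tends to $0$, and that every minimizer has $x_n=O(\sqrt\rho)$. Such minimizers tend to infinity, so they satisfy $T_n=(1+o(1))\varphi(0)x_n$. Therefore $x_n\le(1+o(1))\sqrt{2H_\lambda\rho}$, which forces $n/N_*\to1$.
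\end{proof}

\section{Proof of Theorem~\ref{thm:highdim} and Corollary~\ref{cor:highdim}}\label{app:highdim}

We keep the whitened coordinates of Appendix~\ref{app:general}. Now $K$ is the Euclidean ball of radius $\gamma$, $m=\gamma\nu$, and $\Lambda=\lambda\sigma^{-2}I$. Constants depend only on $\ell,\lambda,\sigma$ and $|\mu|$. We use the standard fact that the singular values of an $N\times k$ standard Gaussian matrix, with $N\ge k$, all lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$ \citep[Section 7.3]{vershynin}.

\begin{lemma}\label{lem:ball}
For $0\le\eps\le|\mu|$,
\[
\Big|\bP(|u|>\eps)-\Phi\Big(\rho\sqrt n+\frac H{2\sqrt n}\Big)\Big|\le C\Big(\eta+\sqrt{d/n}\Big).
\]
\end{lemma}

\begin{proof}
Let $s=\gamma\sqrt n$. We have $n|u|^2/\sigma^2=(s+g)^2+V$, where $g$ is standard normal and $V\sim\chi^2_{d-1}$ is independent of $g$. Thus $|u|>\eps$ if and only if
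\[
g+\frac{g^2}{2s}>-s\eta+\frac{s\eta^2}2-\frac V{2s}.
\]
We claim that the distribution function of the left side is within $C/s$ of $\Phi$. At a point $x$, the difference is $\bP(g\le x<g+g^2/(2s))$. If this event holds and $|g|\le s$, then $2|x|/3\le|g|\le2|x|$. So $g$ lies in a set of length at most $2x^2/s$, on which its density is at most $\varphi(2x/3)$. Together with $\bP(|g|>s)\le1/s$, this proves the claim.

It follows that $\bP(|u|>\eps)=\E\Phi(s\eta-s\eta^2/2+V/(2s))+O(1/s)$. Replacing $V$ by its mean $d-1$ changes this by at most $\sqrt{2d}/(2s)$. Dropping $s\eta^2/2$ changes it by at most $\varphi(s\eta/2)s\eta^2/2\le\eta$. Finally, $s\eta=\rho\sqrt n$ and $(d-1)/(2s)=H/(2\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
After enlarging $C$, we may assume that $n\ge\max\{C_1,1\}d$ and $\rho<c_0/2$. Consider the event
\[
\cG'=\cS\cap\{|\bar\xi|<c_0/2\}\cap\{\|\widehat\Sigma\|_{\mathrm{op}}\le9\}.
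\]
By \eqref{eq:slab}, Markov's inequality and the singular value bound, its complement has probability $O(\sqrt{d/n})$. On $\cG'$, Lemma~\ref{lem:small} gives $|v|=O(\zeta)$, where $\zeta=|\bar\xi|+\rho$.

For a nonzero minimizer we have $p=\gamma\hat v$, so \eqref{eq:kkt} reads
\begin{equation}\label{eq:span}
\frac1n\sum_i\alpha_iz_i=\Big(\frac{\theta\gamma}n\sum_i\alpha_i+\frac{\lambda|v|}{\sigma^2}\Big)\hat v .
\end{equation}
On $\cG'$, the matrix $\frac1n\sum_iz_iz_i^\top$ has norm at most $(\gamma+3)^2$. Since $|t_i|\le|\ip v{z_i}|+\gamma|v|$, it follows that $\frac1n\sum_it_i^2=O(|v|^2)$. By \eqref{eq:alpha},
\[
\Big|\frac1n\sum_i(\alpha_i-1)z_i\Big|\le(\gamma+3)\Big(\frac1n\sum_i(\alpha_i-1)^2\Big)^{1/2}=O(\zeta).
\]
So the left side of \eqref{eq:span} is $\gamma\nu+O(\zeta)$. It is a nonnegative multiple of $\hat v$, and therefore $|\hat v-\nu|=O(\zeta)$. The clean error of $v$ is then $\frac12-A+O(\zeta)$. By Lemma~\ref{lem:zero} and $\E\zeta\le\sqrt{d/n}+\rho$,
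\[
\Err_n=\tfrac12-A\,\bP(|u|>\eps)+O\big(\rho+\sqrt{d/n}\big).
\]
Lemma~\ref{lem:ball} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:highdim}]
With $t_d=\gamma^2n/d^2$, we have
\[
\rho\sqrt n+\frac H{2\sqrt n}=\tau\sqrt{t_d}+\frac{1-1/d}{2\sqrt{t_d}}.
\]
The last three cases follow from Theorem~\ref{thm:highdim}.

In the first case $\lambda>0$, so a minimizer exists. If it is nonzero, the coefficient of $\hat v$ in \eqref{eq:span} is positive, and so $\hat v=\sum_i\kappa_iz_i$ for some $\kappa\in\bR^n$. The vectors $Pz_i=P\xi_i$ are the columns of a $(d-1)\times n$ standard Gaussian matrix. With probability tending to one, its least singular value is at least $\sqrt d/2$. Since $|P\hat v|\le1$, we then have $|\kappa|\le2/\sqrt d$ and
\[
\ip{\hat v}m^2\le\frac4d\sum_i\ip{z_i}m^2 .
\]
The right side has mean $4n(\gamma^4+\gamma^2)/d\to0$. Hence $\Err_n\to1/2$.

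For the final statement, Lemma~\ref{lem:zero} shows that the minimizer is zero on $\{|u|<\eps\}$ for all $\lambda\ge0$ simultaneously. On the complement, its error is at least the Bayes error $\frac12-A$. So $\Err_n\ge\frac12-A\,\bP(|u|>\eps)$ for every choice of $\lambda$, and Lemma~\ref{lem:ball} gives the claimed bound.
\end{proof}

\end{document}
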